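# On the Breuer–Major Theorem on Hilbert spaces, scalar autocovariances, and discontinuous feature maps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Breuer–Major theorem; functional time series; sample autocovariance operators; kernel autocovariance operators; strength of polynomials

**2020 Mathematics Subject Classification:** 60F05, 60G15, 60H07, 62M10, 62R10.

**ABSTRACT**

Let $\{X_k\}$ be a stationary Gaussian sequence in a Hilbert space. We consider all transformations $G$ with $2+\varepsilon$ moments whose kernel $\langle G[x],G[y]\rangle$ is a Borel function of finitely many continuous polynomials. No continuity of $G$ is assumed. For even $q$, we prove that the central limit theorem holds for all such maps of Hermite rank at least $q$ if and only if the scalar sequence $\mathrm E\langle X_0,X_v\rangle$ is $q$-summable. For every $q$, it holds if and only if it holds for two Wick powers, and summability of the $q$th powers of the trace norms of the autocovariance operators is sufficient. The result fails with only two moments, and it fails for general Lipschitz maps.

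## 1. Introduction

Let $\{X_k\}_{k\in\mathbb Z}$ be a mean-zero stationary Gaussian sequence in a real separable Hilbert space $\mathcal H_1$, with covariance operator $Q\ne0$. We take $Q$ to be injective, replacing $\mathcal H_1$ by the closure of the range of $Q$ if necessary. Let $G$ be a Borel map into a second such space $\mathcal H_2$, with $\mathrm E\,G[X_0]=0$ and $\mathrm E\|G[X_0]\|^2<\infty$. We ask when

$$S_n[G]\doteq\frac1{\sqrt n}\sum_{k=1}^nG[X_k]\xrightarrow{d}\mathcal N(0,\mathcal T_Z)\ \text{ in }\mathcal H_2,\qquad \operatorname{Cov}(S_n[G])\to\mathcal T_Z\ \text{ in trace norm}.\tag{1}$$

The second limit identifies $\mathcal T_Z$ as the Cesàro sum of $\sum_v\mathrm E[G[X_0]\otimes G[X_v]]$.

We write $\mathcal L$ for bounded operators and $\mathcal S_1$ for trace-class operators. The autocovariance operator (ACO) and its trace are

$$\Gamma(v)[h]=\mathrm E[\langle X_0,h\rangle X_v],\qquad \tau(v)\doteq\operatorname{Tr}\Gamma(v)=\mathrm E\langle X_0,X_v\rangle .$$

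Let $J_pG$ be the projection of $G$ on the $p$th Wiener chaos of $\mathcal N(0,Q)$. Thus $\operatorname{rank}(G)\ge q$ means that $J_pG=0$ for $0\le p<q$. The $p$th *Wick power* is $W_p[x]\doteq J_p[x^{\otimes p}]\in\mathcal H_1^{\otimes p}$. In particular, $W_1[x]=x$ and $W_2[x]=x\otimes x-Q$.

In finite dimensions, (1) holds for every $G$ of rank $q$ once the covariances are $q$-summable [4, 1]. Düker and Zoubouloglou [9, Theorem 3.1] gave two extensions to infinite dimensions. Their Assumption A, in the terminology of [10], requires $\sum_v\|R(v)\|_{\rm op}^q<\infty$, where $\Gamma(v)=Q^{1/2}R(v)Q^{1/2}$. This asks for uniform decorrelation in all directions, however small their variance. Their Assumption B uses the more accessible condition

$$\sum\nolimits_{v\in\mathbb Z}\|\Gamma(v)\|_{\mathcal S_1}^q<\infty,\tag{2}$$

together with a weighted summability condition on all Hermite coefficients of $G$. Some restriction on $G$ is unavoidable [9, Example 3.1].

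In [10], the coefficient condition is verified for polynomials whose coefficients are bounded on Hilbert tensor powers, and for random features with rapidly decaying Hermite coefficients. Two questions remain. The first is whether $G$ has to be regular at all, since indicators, spatial signs and non-smooth kernels are common in statistics. The second is which dependence condition is actually necessary. We answer both for the following class.

A *continuous polynomial* between Hilbert spaces is a finite sum of maps $x\mapsto B[x,\dots,x]$ with $B$ bounded and multilinear. A Borel map $\Phi$ from $\mathcal H_1$ into a separable Hilbert space $\mathcal K$ has *finite type* if

$$\langle\Phi[x],\Phi[y]\rangle_{\mathcal K}=\psi(F[x,y]),\qquad x,y\in\mathcal H_1,\tag{3}$$

for a continuous polynomial $F:\mathcal H_1\oplus\mathcal H_1\to\mathbb R^d$ and an arbitrary Borel function $\psi:\mathbb R^d\to\mathbb R$.

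**Assumption C.** *We have $G=T\circ\Phi$, where $T\in\mathcal L(\mathcal K,\mathcal H_2)$, the map $\Phi$ has finite type, and $\mathrm E\|\Phi[X_0]\|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.*

We call such maps *admissible*. Every continuous polynomial has finite type. So does every Borel function of finitely many real continuous polynomials, and every feature map of a kernel $\psi(\|x\|^2,\|y\|^2,\langle x,y\rangle)$. Finite type is preserved by direct sums and tensor products, because the kernels add and multiply. Passing to $1\oplus\Phi$ shows that centering preserves admissibility. When $\dim\mathcal H_1<\infty$, every Borel map has finite type.

**Theorem 1.1.** *For every $q\ge1$, the following are equivalent.*

*(a) Every admissible $G$ with $\operatorname{rank}(G)\ge q$ satisfies* (1).

*(b) The Wick powers $W_q$ and $W_{q+1}$ satisfy* (1).

*If $q$ is even, they are equivalent to*

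$$\sum\nolimits_{v\in\mathbb Z}\big|\mathrm E\langle X_0,X_v\rangle\big|^q<\infty.\tag{4}$$

*If $q$ is odd, they hold if and only if $W_q$ satisfies* (1) *and $\tau\in\ell^{q+1}$. For every $q$, they are implied by* (2).

The case $q=1$ reads as follows.

*If the sample mean and the sample covariance operator satisfy the central limit theorem, then so does the sample mean of every admissible transformation.*

Condition (4) is the original condition of [4], applied to a single scalar sequence. It is much weaker than (2). For instance, let $X_k=(a_j\xi_{k-j})_{j\ge1}\in\ell^2$, where the $\xi_k$ are independent standard normal variables and $a_j=j^{-1/2}/\log(j+1)$. For large $|v|$,

$$\tau(v)=0,\qquad \|R(v)\|_{\rm op}=1,\qquad \|\Gamma(v)\|_{\mathcal S_1}=\sum\nolimits_ja_ja_{j+|v|}\ge c/\log|v|.$$

Assumptions A and B fail for every $q$. The sequence is not strongly mixing either, since $X_v$ determines $X_0$ for $v>0$. Truncating coordinates shows that $W_1$ satisfies (1), so (a) holds with $q=1$.

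Theorem 1.1 does not contain [9, Theorem 3.1], which also covers maps that are not admissible. Section 8 shows that neither $\varepsilon=0$ nor general Lipschitz maps can be allowed in Theorem 1.1.

The proof expands $\mathrm E\langle\Phi[X_0],\Phi[X_v]\rangle$ in powers of $\Gamma(v)$, although the law of $(X_0,X_v)$ may be singular with respect to the product of its marginals. Three ingredients are needed.

- Section 2 gives an integration by parts formula that is uniform in the covariance. Its algebraic step is the argument of Bik, Draisma and Eggermont [2], and its decoupling step is of the kind used in [6]. Related decompositions and nondegeneracy estimates for Gaussian polynomials are due to Kane [17] and to Herry, Malicet and Poly [15].
- Section 3 controls every multilinear expression in $\Gamma(v)$ by $\tau$. It uses the majorant property of Hardy and Littlewood [14] for even exponents.
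- Section 4 bounds the Taylor remainder by such expressions, through a matching argument.

Smoothing by finitely many independent variables was used for non-smooth functions of scalar linear processes by Ho and Hsing [16]. For indicators of balls, Lipschitz dependence of Gaussian probabilities on the covariance in trace norm was proved in [12]. Sections 5–7 apply the theorem to covariance-type statistics, kernel ACOs and random features.

## 2. An integration by parts formula for continuous polynomials

Let $E$ be a real separable Hilbert space. Write $\mathcal P_m(E)$ for the real continuous polynomials on $E$ that are homogeneous of degree $m$. Let $\mathcal D_m(E)$ be the linear span of the products $PP'$ with $P\in\mathcal P_i(E)$, $P'\in\mathcal P_{m-i}(E)$ and $0<i<m$.

We call $F=(F_1,\dots,F_d)$ *regular* if its components are homogeneous of degrees $1\le m_1\le\dots\le m_d\doteq D$ and, for each $m$, those indexed by $I_m\doteq\{b:m_b=m\}$ are linearly independent modulo $\mathcal D_m(E)$.

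We use hypercontractivity in the following form. For $s<\infty$, the $L^s$ norm of a polynomial of a Gaussian vector is bounded by its $L^2$ norm, up to a constant depending only on $s$ and the degree [20, Section 2.8].

**Lemma 2.1.** *Every continuous polynomial $E\to\mathbb R^{d'}$ is a polynomial function of some regular $F$.*

*Proof.* Start from the family consisting of one nonzero linear form and the nonconstant homogeneous parts of the components. Let $m$ be the largest degree. Keep a maximal set of members of degree $m$ that is independent modulo $\mathcal D_m(E)$. Any other member of degree $m$ is a linear combination of these plus finitely many products of forms of lower degree. Discard it and add those forms to the family. Repeat for the degrees $m-1,\dots,1$. □

The next lemma adapts the proof of [2, Theorem 4]. We include the argument because we need the factors to be continuous.

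**Lemma 2.2.** *Let $F$ be regular, $I_m\neq\emptyset$ and $n\ge1$. If a polynomial $\chi$ on $\mathcal P_m(\mathbb R^n)^{I_m}$ vanishes at $(F_b\circ A)_{b\in I_m}$ for every $A\in\mathcal L(\mathbb R^n,E)$, then $\chi=0$.*

*Proof.* Otherwise take such a $\chi\ne0$ of least degree. It is not constant. The $m$th powers of linear forms span $\mathcal P_m(\mathbb R^n)$. Hence there is a linear form $\ell$ for which the derivatives $\chi_b$ of $\chi$, in the direction $\ell^m$ of the $b$th argument, are not all zero. By minimality, there is $A$ for which the numbers $c_b\doteq\chi_b((F_{b'}\circ A)_{b'})$ are not all zero.

For $x\in E$ and $t\in\mathbb R$, set $A_t[y]=A[y]+t\ell(y)x$. Then

$$F_b\circ A_t=F_b\circ A+\sum_{0<i<m}t^iR_{b,i}[x]+t^mF_b[x]\,\ell^m,$$

where the coefficients of the form $R_{b,i}[x]$ belong to $\mathcal P_i(E)$ as functions of $x$. By Taylor's formula, the coefficient of $t^m$ in $\chi((F_b\circ A_t)_b)$ is $\sum_bc_bF_b[x]$ plus an element of $\mathcal D_m(E)$ evaluated at $x$. This coefficient vanishes for every $x$, which contradicts regularity. □

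**Lemma 2.3.** *Let $F$ be regular and $K\in\mathbb N$. There exist $n$ and a nonempty open cone $\mathcal A\subset\mathcal L(\mathbb R^n,E)$ with the following property. For $A\in\mathcal A$ and $x\in E$, put $f_b(y)=F_b[x+A[y]]$, and let $Z$ be standard Gaussian in $\mathbb R^n$. Then, for all $j\le d$, $a\in\mathbb R^j$ with $a_j\ne0$, and $\delta>0$,*

$$\mathbb P\Big(\Big|\sum\nolimits_{b\le j}a_b\nabla f_b(Z)\Big|\le\delta|a_j|\Big)\le C\delta^K.\tag{5}$$

*The constant $C$ is independent of $x,a,\delta$ and is locally bounded in $A\in\mathcal A$.*

*Proof.* Take $N=KD2^D$ and $n=DN+dN^D$. Fix a degree $m$ occurring in $F$ and put $k=m-1$. Label $kN$ of the coordinates of $\mathbb R^n$ as $y_{c,i}$, with block index $c\le k$ and $i\le N$. For $g\in\mathcal P_m(\mathbb R^n)^{I_m}$, define the linear map

$$\Theta_g:\mathbb R^n\to\mathbb R^{I_m\times\{1,\dots,N\}^k},\qquad\Theta_g[u]=\big(\partial_{y_{1,i_1}}\cdots\partial_{y_{k,i_k}}\partial_ug_b\big)_{b,\boldsymbol i}.$$

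It is onto for $g_b=\sum_{\boldsymbol i}y_{1,i_1}\cdots y_{k,i_k}\,y'_{b,\boldsymbol i}$, where the $y'_{b,\boldsymbol i}$ are distinct further coordinates. So $\det(\Theta_g\Theta_g^*)$ is a nonzero homogeneous polynomial in $g$. By Lemma 2.2, substituting $g=(F_b\circ A)_{b\in I_m}$ gives a nonzero continuous homogeneous polynomial in $A$. Let $\mathcal A$ be the set where the product of these polynomials over $m$ is nonzero.

Now fix $A\in\mathcal A$, $x$, $j$ and $a$, and take $m=m_j$. Using the right inverse $\Theta_g^*(\Theta_g\Theta_g^*)^{-1}$, choose $u_1,\dots,u_N$ such that $\Theta_g[u_i]$ is the unit vector indexed by $(j,(i,\dots,i))$. Their norms are locally bounded in $A$.

Put $h=\sum_{b\le j}a_bf_b$. It has degree at most $m$, and its part of degree $m$ is $\sum_{b\in I_m,\,b\le j}a_bF_b\circ A$. Therefore $\partial_{u_i}h$ has degree at most $k$, and its only monomial that involves all $k$ blocks is $a_jy_{1,i}\cdots y_{k,i}$.

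Let $S=\{y:|\nabla h(y)|\le\delta|a_j|\}$. If $k=0$, then $\partial_{u_1}h=a_j$ and $S$ is empty for small $\delta$. Suppose $k\ge1$, and let $Z'$ be an independent copy of $Z$. For $\omega\subseteq\{1,\dots,k\}$, let $Z^\omega$ be $Z$ with the blocks in $\omega$ taken from $Z'$. Then

$$\mathbb P(Z\in S)^{2^k}\le\mathbb P(Z^\omega\in S\text{ for all }\omega)\le\mathbb P\Big(\max_{i\le N}\prod_{c\le k}|Z_{c,i}-Z'_{c,i}|\le C\delta\Big)\le C\delta^{N/k}.\tag{6}$$

The first inequality follows from $k$ applications of Cauchy–Schwarz, each conditional on all variables except one block. The second follows from

$$\sum\nolimits_\omega(-1)^{|\omega|}\partial_{u_i}h(Z^\omega)=a_j\prod\nolimits_{c\le k}(Z_{c,i}-Z'_{c,i}).$$

For the third, the $N$ products are independent, and each must have a factor of size at most $(C\delta)^{1/k}$. Since $N/(k2^k)\ge K$, this proves (5). □

**Proposition 2.4.** *Let $F$ be regular, let $\Sigma_0$ be an injective covariance operator on $E$, and let $r>1$ and $l\in\mathbb N$. There exist $\eta,C>0$ such that, whenever $\Xi\sim\mathcal N(0,\Sigma)$ with $\|\Sigma-\Sigma_0\|_{\rm op}\le\eta$ and $\operatorname{Tr}\Sigma\le\operatorname{Tr}\Sigma_0$,*

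$$\big|\mathrm E\big[(\partial^\alpha\psi)(F[\Xi])\,P[\Xi]\big]\big|\le C\,\|\psi(F[\Xi])\|_{L^r}\,\|P[\Xi]\|_{L^2}\tag{7}$$

*for all $\psi\in C_c^\infty(\mathbb R^d)$, all $|\alpha|\le l$, and all real continuous polynomials $P$ of degree at most $l$.*

*Proof.* Let $r'$ be conjugate to $r$ and put $s=4lr'$. Apply Lemma 2.3 with $K>d(2d+2)+2d(2d+1)s$.

The range of $\Sigma_0$ is dense and $\mathcal A$ is an open cone. Hence there is $U\in\mathcal L(\mathbb R^n,E)$ with $\Sigma_0U\in\mathcal A$ and $\|U\|_{\rm op}^2\operatorname{Tr}\Sigma_0\le1$. Put $A=\Sigma U$. For small $\eta$, (5) holds for all these $A$ with one constant. Moreover, $AA^*\le\|U\|_{\rm op}^2\Sigma^2\le\Sigma$. We may therefore write $\Xi=Y+A[Z]$, with $Y\sim\mathcal N(0,\Sigma-AA^*)$ independent of $Z$.

Let $f_b(y)=F_b[Y+A[y]]$, and define, at $y=Z$,

$$M=(\nabla f_b\cdot\nabla f_c)_{b,c},\qquad\gamma=\det M,\qquad\sigma=\min_{|a|=1}\Big|\sum\nolimits_ba_b\nabla f_b\Big|,\qquad\Lambda=\sum\nolimits_b|\nabla f_b|.$$

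All derivatives of the $f_b$ at $Z$ have moments of every order, bounded uniformly in $\Sigma$.

Let $\delta\le1/2$, and fix a $\delta^{2d+2}$-net of the unit sphere of $\mathbb R^d$ with at most $C\delta^{-d(2d+2)}$ points. If $\sigma\le\delta^{2d+1}$ and $\Lambda\le1/\delta$, some $a$ in the net satisfies $|\sum_ba_b\nabla f_b|\le2\delta^{2d+1}$. Let $j$ be the largest index with $|a_j|\ge\delta^{2j}$. It exists because $|a|=1$. Then

$$\Big|\sum\nolimits_{b\le j}a_b\nabla f_b\Big|\le2\delta^{2d+1}+\delta^{2j+2}\Lambda\le3\delta|a_j|.$$

Apply (5) conditionally on $Y$, sum over the net, and use $\mathbb P(\Lambda>1/\delta)\le C\delta^K$. This gives $\mathbb P(\sigma\le\delta^{2d+1})\le C\delta^{K-d(2d+2)}$. Since $\gamma\ge\sigma^{2d}$, the choice of $K$ yields

$$\mathrm E\,\gamma^{-s}\le C.\tag{8}$$

We now integrate by parts in $Z$. The vector fields $V_b=\sum_c\operatorname{adj}(M)_{bc}\nabla f_c$ satisfy $V_b\cdot\nabla(\psi\circ f)=\gamma\,(\partial_b\psi)\circ f$. Hence, for $0\le i<l$ and every continuous polynomial $\pi$ in $(Y,Z)$,

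$$\mathrm E\big[(\partial_b\psi)(f)\,\pi\gamma^{-2i}\big]=\mathrm E\big[\psi(f)\,(Z\cdot{}-\operatorname{div})(\pi\gamma^{-2i-1}V_b)\big].$$

To justify this identity, apply Gaussian integration by parts to the field $\pi(\gamma+\epsilon)^{-2i-1}V_b$ and let $\epsilon\downarrow0$, using (8) for domination. Iteration gives

$$\mathrm E\big[(\partial^\alpha\psi)(f)\,P[\Xi]\big]=\sum_{|\alpha'|\le|\alpha|}\mathrm E\big[\psi(f)\,\gamma^{-2|\alpha|}\,\pi_{\alpha,\alpha'}\,\partial_Z^{\alpha'}P[Y+A[Z]]\big],$$

where the $\pi_{\alpha,\alpha'}$ are fixed polynomials in $Z$ and the derivatives of $f$.

Differentiation is bounded in $L^2$ on polynomials in $Z$ of degree at most $l$. Applying this conditionally on $Y$, and then hypercontractivity, we get $\|\partial_Z^{\alpha'}P\|_{L^{4r'}}\le C\|P[\Xi]\|_{L^2}$. Hölder's inequality with exponents $r,2r',4r',4r'$ and (8) now give (7). □

## 3. Wick polynomials and the scalar autocovariance

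Let $Q[e_j]=\lambda_je_j$ for an orthonormal basis $\{e_j\}$, write $x_j=\langle x,e_j\rangle$, and let $\Pi_M$ be the projection onto the first $M$ coordinates. Set

$$V_n[G]\doteq\mathrm E\|S_n[G]\|^2,\qquad w_n(v)\doteq(1-|v|/n)_+,\qquad K_n(\theta)\doteq\sum\nolimits_vw_n(v)e^{\mathrm iv\theta}\ge0.$$

By orthogonality of the chaoses, $V_n[G]=\sum_pV_n[J_pG]$.

**Lemma 3.1.** *If each $G_j$ satisfies* (1) *and $\lim_j\limsup_nV_n[G-G_j]=0$, then $G$ satisfies* (1).

*Proof.* For centered $S,S'$ we have $\|\operatorname{Cov}S-\operatorname{Cov}S'\|_{\mathcal S_1}\le\|S-S'\|_{L^2}(\|S\|_{L^2}+\|S'\|_{L^2})$. So the limiting covariances of the $G_j$ are Cauchy in $\mathcal S_1$, and their limit is $\lim_n\operatorname{Cov}(S_n[G])$. The corresponding Gaussian laws converge, and [3, Theorem 3.2] applies. □

By Herglotz's theorem, $\langle\Gamma(v)[e_i],e_j\rangle=\int e^{\mathrm iv\theta}\mu_{ji}(d\theta)$ for a positive semidefinite matrix of measures on the circle $\mathbb T$. The finite measure $\mu\doteq\sum_j\mu_{jj}$ has Fourier coefficients $\tau(v)$. For $\mu$-almost every $\theta$, the matrix $f(\theta)=(d\mu_{ji}/d\mu)$ is positive with trace one.

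Write $f=\sum_lg_lg_l^*$ with $g_l=f^{1/2}[e_l]$. On $\mathbb T\times\mathbb N$, put $\varrho(d\theta,\{l\})=\|g_l(\theta)\|^2\mu(d\theta)$ and $u=g_l/\|g_l\|$. In the complexification of $\mathcal H_1$ we obtain

$$\Gamma(v)=\int e^{\mathrm iv\theta}\,uu^*\,d\varrho,\qquad\|u\|=1,\tag{9}$$

and the $\theta$-marginal of $\varrho$ is $\mu$. Real multilinear maps are extended complex-multilinearly, which preserves boundedness.

**Lemma 3.2.** *Suppose that $\tau\in\ell^m$ with $m$ even. For every $l\ge1$ and every bounded $l$-linear form $\mathfrak b$ on $\mathcal S_1(\mathcal H_1)$, the sequence $\mathfrak b(\Gamma(v),\dots,\Gamma(v))$ belongs to $\ell^m$.*

*Proof.* By (9), these are the Fourier coefficients of a complex measure $\sigma$ with $|\sigma|\le C\mu^{*l}$. Hence $|\sigma^{*m/2}|\le C\mu^{*lm/2}$. The last measure has a square-integrable density, because $\tau^{lm/2}\in\ell^2$. The same is then true of $\sigma^{*m/2}$, and Parseval's identity gives the claim. □

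For a bounded symmetric $p$-linear map $B$ from $\mathcal H_1$ into a Hilbert space, define

$$W_B[x]\doteq\sum\nolimits_{\boldsymbol j\in\mathbb N^p}B[e_{j_1},\dots,e_{j_p}]\,J_p[x_{j_1}\cdots x_{j_p}],\qquad B^M\doteq B[\Pi_M\,\cdot,\dots,\Pi_M\,\cdot].$$

The series converges in $L^2$ because $\sum_j\lambda_j<\infty$. The symmetrized tensor product $B=\operatorname{sym}_p$ gives $W_p$. Wick's formula and (9) yield

$$V_n[W_B]=p!\int K_n(\theta_1+\dots+\theta_p)\,\|B[u_1,\dots,u_p]\|^2\,d\varrho^{\otimes p},\tag{10}$$

first for $B^M$ and then for $B$ by dominated convergence.

**Proposition 3.3.**

*(i) Suppose that $W_p$ satisfies* (1). *Then, for every $B$ of order $p$, each $W_{B^M}$ satisfies* (1) *and*

$$\lim\nolimits_M\limsup\nolimits_nV_n[W_B-W_{B^M}]=0.\tag{11}$$

*If in addition $p$ is even, then $\tau\in\ell^p$.*

*(ii) If $\tau\in\ell^m$ with $m$ even, then $W_p$ satisfies* (1) *for every $p\ge m$.*

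*(iii) If* (2) *holds, then $W_q$ satisfies* (1).

*Proof.* (i) The quantity $p!\|\operatorname{sym}_p[u_1,\dots,u_p]\|^2$ is the permanent of the Gram matrix of the $u_a$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [18]. Thus (10) gives

$$\sum\nolimits_vw_n(v)\tau(v)^p=\int K_n\,d\mu^{*p}\le V_n[W_p]\le C.\tag{12}$$

For even $p$, monotone convergence shows that $\tau\in\ell^p$. Also, $W_{B^M}$ is the image of $W_p$ under a finite-rank operator, so it satisfies (1).

For every $\delta>0$ there is $C_\delta$, independent of $M$, such that all unit vectors $u_1,\dots,u_p$ satisfy

$$\|(B-B^M)[u_1,\dots,u_p]\|^2\le C\sum\nolimits_a\|u_a-\Pi_Mu_a\|^2\le\delta+C_\delta\|(\operatorname{sym}_p-\operatorname{sym}_p^M)[u_1,\dots,u_p]\|^2.\tag{13}$$

The first inequality is a telescoping sum. Both sides of the second depend only on the Gram matrices of $(\Pi_Mu_a)_a$ and $(u_a-\Pi_Mu_a)_a$. We may therefore work in $\mathbb C^p\oplus\mathbb C^p$, with $\Pi_M$ the first projection. By compactness, it suffices to show that if the last norm vanishes, then $u_a=\Pi_Mu_a$ for all $a$. In that case the nonzero polynomial $z\mapsto\prod_a\langle z,u_a\rangle$ depends only on $\Pi_Mz$. Hence so does each of its factors, as required.

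Combining (10), (12) and (13), we get

$$\limsup\nolimits_nV_n[W_B-W_{B^M}]\le C\delta+C_\delta\operatorname{Tr}\big((\mathrm{Id}-\Pi_M^{\otimes p})\mathcal T\big),$$

where $\mathcal T$ is the limiting covariance for $W_p$. Letting $M\to\infty$ and then $\delta\to0$ proves (11).

(ii) By Lemma 3.2, each matrix entry of $\Gamma(v)$ belongs to $\ell^m\subseteq\ell^p$. The finite-dimensional Breuer–Major theorem [1, Theorem 4] and the Cramér–Wold device give (1) for $\Pi_M^{\otimes p}W_p$.

Put $\mu_M=\sum_{j>M}\mu_{jj}$, with Fourier coefficients $\tau_M(v)=\operatorname{Tr}((\mathrm{Id}-\Pi_M)\Gamma(v))$. By (10) and the first inequality in (13),

$$V_n[W_p-\Pi_M^{\otimes p}W_p]\le C\int K_n\,d(\mu_M*\mu^{*(p-1)})\le C\sum\nolimits_v|\tau_M(v)|\,|\tau(v)|^{p-1}.\tag{14}$$

Since $\tau$ is bounded, the right-hand side is at most $C\|\tau_M\|_{\ell^m}\|\tau\|_{\ell^m}^{m-1}$. The densities of $\mu_M^{*m/2}$ decrease to zero and are dominated by the square-integrable density of $\mu^{*m/2}$. Hence $\|\tau_M\|_{\ell^m}\to0$ by Parseval's identity, and Lemma 3.1 applies.

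(iii) Repeat the argument with $p=q$. The matrix entries are in $\ell^q$ by (2). The right-hand side of (14) tends to zero by dominated convergence, since $|\tau_M(v)|$ and $|\tau(v)|$ are at most $\|\Gamma(v)\|_{\mathcal S_1}$. □

## 4. The chaos expansion of a map of finite type

**Proposition 4.1.** *Let $\Phi$ have finite type, with $\mathrm E\|\Phi[X_0]\|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$.*

*(i) For every $p\ge1$, there is a bounded symmetric $p$-linear map $B_p$ with $J_p\Phi=W_{B_p}$.*

*(ii) If $\tau\in\ell^m$ for some even $m$, then $\lim_{M}\sup_n\sum_{p\ge M}V_n[J_p\Phi]=0$.*

*Proof.* Put $E=\mathcal H_1\oplus\mathcal H_1$, $\Sigma_0=Q\oplus Q$ and $r=1+\varepsilon/2$. By Lemma 2.1, we may assume that $F$ in (3) is regular, with largest degree $D$. If both components of a random vector $\Xi\in E$ have law $\mathcal N(0,Q)$, then Cauchy–Schwarz gives

$$\|\psi(F[\Xi])\|_{L^r}\le\|\Phi[X_0]\|_{L^{2r}}^2.\tag{15}$$

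(i) For $h_1,\dots,h_p$ in the linear span of the $e_j$, set

$$\zeta[x]=J_p\Big[\prod\nolimits_a\langle x,Q^{-1}h_a\rangle\Big],\qquad B_p[h_1,\dots,h_p]=\frac1{p!}\mathrm E\big[\zeta[X_0]\,\Phi[X_0]\big].$$

The Hermite expansion of $J_p\Phi$ is the series that defines $W_{B_p}$, so only boundedness needs proof. If $(X,X')\sim\mathcal N(0,\Sigma_0)$, then

$$(p!)^2\|B_p[h_1,\dots,h_p]\|^2=\mathrm E\big[\psi(F[X,X'])\,\zeta[X]\,\zeta[X']\big].$$

Replace $\psi$ by $\tilde\psi\in C_c^\infty(\mathbb R^d)$. By Gaussian integration by parts, the right-hand side becomes the expected derivative of $\tilde\psi\circ F$ in the $2p$ directions $(h_a,0)$ and $(0,h_a)$. By the chain rule and (7), it is at most $C\|\tilde\psi(F[X,X'])\|_{L^r}\prod_a\|h_a\|^2$. Now let $\tilde\psi\to\psi$ in $L^r$ of the law of $F[X,X']$. This shows that $B_p$ extends boundedly.

(ii) Fix $v$, and let $X'$ be a copy of $X_0$ that is independent of the sequence. For $t\in[0,1]$, the vector $\Xi_t\doteq(X_0,\,tX_v+\sqrt{1-t^2}X')$ has covariance

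$$\Sigma_t=\Sigma_0+t\Delta,\qquad\Delta=\begin{pmatrix}0&\Gamma(v)^*\\\Gamma(v)&0\end{pmatrix}=\sum\nolimits_i\delta_i\,g_i\otimes g_i,$$

where the $g_i$ are orthonormal. Note that $\operatorname{Tr}\Sigma_t=\operatorname{Tr}\Sigma_0$ and $\sum_i|\delta_i|\le2\operatorname{Tr}Q$. Let $L_\Delta\doteq\frac12\operatorname{Tr}(\Delta\nabla^2)=\frac12\sum_i\delta_i\partial_{g_i}^2$, and define

$$\beta(v)\doteq\|\Delta\|_{\rm op}+\sum_{b=1}^d\sum_{j=1}^D\sup_{0\le t\le1}\big\|(L_\Delta^jF_b)[\Xi_t]\big\|_{L^2}.$$

*Step 1: $\beta\in\ell^{2m}$.* We have $\|\Delta\|_{\rm op}^2\le\operatorname{Tr}\Delta^2$, which is a bounded bilinear form evaluated at $(\Gamma(v),\Gamma(v))$.

The map $(\Delta,P)\mapsto L_\Delta P$ is bounded and bilinear when $\Delta$ carries the trace norm and $P$ ranges over forms of a fixed degree. For $P\in\mathcal P_{2e}(E)$, Wick's formula gives $\mathrm E\,P[\Xi_t]=(L_{\Sigma_0}+tL_\Delta)^eP/e!$. Take $P=(L_\Delta^jF_b)^2$. Then $\mathrm E\,P[\Xi_t]$ is a polynomial in $t$ whose coefficients have the form $\mathfrak b(\Gamma(v),\dots,\Gamma(v))$. Here each $\mathfrak b$ is a bounded multilinear form of order at least $2j$ that does not depend on $v$. Lemma 3.2 gives $\beta^2\in\ell^m$.

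*Step 2: smooth kernels.* Put $N=2mD^2$, and take $\eta$ from Proposition 2.4 with $l=2ND$. By Step 1, $\beta(v)\le\min(1,\eta)$ for all but finitely many $v$. For such $v$, we claim that

$$\Big|\frac{d^N}{dt^N}\mathrm E\,\tilde\psi(F[\Xi_t])\Big|\le C\beta(v)^{2m}\,\|\tilde\psi(F[\Xi_t])\|_{L^r},\qquad\tilde\psi\in C_c^\infty(\mathbb R^d),\quad0<t<1,\tag{16}$$

with $C$ independent of $v$, $t$ and $\tilde\psi$.

All derivatives of $\tilde\psi\circ F$ grow at most polynomially. By Gaussian interpolation, the derivative in (16) equals

$$\mathrm E\,L_\Delta^N(\tilde\psi\circ F)[\Xi_t]=2^{-N}\sum_{i_1,\dots,i_N}\delta_{i_1}\cdots\delta_{i_N}\,\mathrm E\,\partial_{g_{i_1}}^2\cdots\partial_{g_{i_N}}^2(\tilde\psi\circ F)[\Xi_t].$$

The chain rule partitions the $2N$ derivatives into groups, each acting on one component $F_b$. Regard the groups as vertices, and join the two derivatives with index $i_a$ by an edge. This gives a multigraph with $N$ edges, in which loops are allowed. Only graphs with all degrees at most $D$ contribute.

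The derivative is therefore a finite sum, over such labeled graphs, of terms $\mathrm E[(\partial^\alpha\tilde\psi)(F[\Xi_t])P[\Xi_t]]$. Here $|\alpha|\le2N$ and

$$P[z]=2^{-N}\sum_{i_1,\dots,i_N}\delta_{i_1}\cdots\delta_{i_N}\prod_{\text{vertices }o}\nabla^{\deg o}F_{b(o)}(z)\big[g_{i_a}:a\text{ incident to }o\big],$$

with loops listed twice. This is a continuous polynomial of degree at most $2ND$. By (7), it suffices to show that $\|P[\Xi_t]\|_{L^2}\le C\beta(v)^{2m}$.

Suppose that $s$ vertices carry only loops. Each of them contributes a factor $(2L_\Delta)^jF_b[z]$ with $j\ge1$. Among the other vertices, choose a maximal matching of non-loop edges, and let $s'$ be its size. Each of these other vertices is matched or adjacent to a matched vertex, so there are at most $2Ds'$ of them. Summing degrees gives $2N\le D(s+2Ds')$. Hence

$$s+s'\ge N/D^2=2m.\tag{17}$$

Fix the indices of all edges outside the matching. No vertex meets two edges of the matching, so the sum over the remaining indices factorizes. Each factor is bounded by an expression of the form

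$$\sum\nolimits_i|\delta_i|\,|T[g_i]|\,|T'[g_i]|\le\|\Delta\|_{\rm op}\|T\|\,\|T'\|\le C\|\Delta\|_{\rm op}(1+\|z\|)^{2D},$$

where $T,T'$ are the linear functionals given by the two endpoints. We used Cauchy–Schwarz and Bessel's inequality. Summing over the other indices, with $\sum_i|\delta_i|\le2\operatorname{Tr}Q$, we obtain

$$|P[z]|\le C\|\Delta\|_{\rm op}^{s'}\,(1+\|z\|)^{2ND}\prod\nolimits_{c=1}^s\big|L_\Delta^{j_c}F_{b_c}[z]\big|.$$

Hölder's inequality and hypercontractivity give $\|P[\Xi_t]\|_{L^2}\le C\beta(v)^{s+s'}$. Together with (17), this proves (16).

*Step 3: Borel kernels.* By Mehler's formula,

$$\varphi(t)\doteq\mathrm E\,\psi(F[\Xi_t])=\sum_{p\ge0}t^pc_p(v),\qquad c_p(v)\doteq\mathrm E\langle J_p\Phi[X_0],J_p\Phi[X_v]\rangle,$$

and $\sum_p|c_p(v)|\le\mathrm E\|\Phi[X_0]\|^2$. So $\varphi$ is smooth on $[0,1)$ and continuous on $[0,1]$.

Let $v$ be as in Step 2, and let $\kappa$ be the average over $t\in[0,1]$ of the laws of $F[\Xi_t]$. By (15), $\|\psi\|_{L^r(\kappa)}$ is bounded uniformly in $v$. Choose $\psi_i\in C_c^\infty(\mathbb R^d)$ converging to $\psi$ in $L^r(\kappa)$.

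The functions $\varphi_i(t)=\mathrm E\,\psi_i(F[\Xi_t])$ converge to $\varphi$ in $L^1(0,1)$. By (16), $\|\varphi_i^{(N)}\|_{L^1(0,1)}\le C\beta(v)^{2m}\|\psi_i\|_{L^r(\kappa)}$. Testing against $C_c^\infty(0,1)$ and passing to the limit gives $\int_0^1|\varphi^{(N)}|\le C\beta(v)^{2m}$. Taylor's formula now yields

$$\sup_{0\le t\le1}|r_v(t)|\le C\beta(v)^{2m},\qquad r_v(t)\doteq\sum\nolimits_{p\ge N}t^pc_p(v).\tag{18}$$

Only finitely many $v$ were excluded, so $\sum_v\sup_t|r_v(t)|<\infty$ by Step 1.

*Step 4: conclusion.* Fix $t<1$, and let $M\ge N$ satisfy $t^M\le1/2$. The numbers $V_n[J_p\Phi]=\sum_vw_n(v)c_p(v)$ are nonnegative. Therefore

$$\sum_{p\ge M}V_n[J_p\Phi]\le2\sum_{p\ge N}(1-t^p)V_n[J_p\Phi]\le2\sum_{v}|r_v(1)-r_v(t)|.$$

The right-hand side does not depend on $n$. It tends to zero as $t\uparrow1$, by (18) and dominated convergence. □

*Proof of Theorem 1.1.* Wick powers are continuous polynomials, so (a) implies (b).

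Assume (b), and let $m$ be the even element of $\{q,q+1\}$. Proposition 3.3(i) gives $\tau\in\ell^m$. By Proposition 3.3(ii) and (b), $W_p$ satisfies (1) for every $p\ge q$.

Let $G=T\circ\Phi$ be admissible with $\operatorname{rank}(G)\ge q$. By Proposition 4.1(i), $J_pG=W_{TB_p}$. Consider

$$G_{M,M'}\doteq\sum\nolimits_{q\le p<M'}W_{(TB_p)^M},$$

which has finite-dimensional range. Each summand satisfies (1) by Proposition 3.3(i), and the partial sums of different summands are uncorrelated.

The Peccati–Tudor theorem [20, Theorem 6.2.3] states that a vector of multiple integrals of fixed orders converges to a Gaussian vector if its covariance matrix converges and each component has a Gaussian limit. So $G_{M,M'}$ satisfies (1). Moreover,

$$V_n[G-G_{M,M'}]\le\sum_{q\le p<M'}V_n[W_{TB_p}-W_{(TB_p)^M}]+\|T\|_{\rm op}^2\sum_{p\ge M'}V_n[J_p\Phi].$$

Choose first $M'$ by Proposition 4.1(ii), and then $M$ by (11). Lemma 3.1 gives (a).

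The criteria for even and odd $q$ are equivalent to (b) by Proposition 3.3(i)–(ii). Finally, (2) implies $\tau\in\ell^q$, and hence (b) by Proposition 3.3(ii)–(iii). □

**Remark 4.2.** Suppose that $\tau\in\ell^m$ with $m$ even. The same proof shows that $G-\sum_{p<m}J_pG$ satisfies (1) for every admissible $G$. Thus, under long memory, any fluctuations of order larger than $\sqrt n$ come from finitely many Wick polynomials. Compare the reduction principle of [7], which treats square-integrable maps when the ACOs are simultaneously diagonal.

## 5. Sample autocovariance, kurtosis and spatial sign operators

Fix $L\in\mathbb N_0$ and put $Y_k=(X_k,\dots,X_{k+L})$. For scalar linear processes, Hannan [13] characterized asymptotic normality of the serial covariances by square integrability of the spectral density. Sufficient conditions in Hilbert spaces are given in [8] and [10, Section 4]. For Gaussian functional data, the analogue of Hannan's condition governs a much larger family of statistics.

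**Corollary 5.1.** *The following are equivalent.*

*(i) $\sum_v(\mathrm E\langle X_0,X_v\rangle)^2<\infty$.*

*(ii) The map $Y_k\mapsto(X_{k+h}\otimes X_k-\Gamma(h))_{h=0}^L$ satisfies* (1).

*(iii) Every centered, even, admissible map of $Y_k$ satisfies* (1).

*Proof.* We have $\mathrm E\langle Y_0,Y_v\rangle=(L+1)\tau(v)$, and centered even maps have rank at least two. So (i) implies (iii) by Theorem 1.1. Statement (ii) is a special case of (iii). Its component $h=0$ is $W_2$, so it implies (i) by Proposition 3.3(i). □

After centering, (iii) applies to the kurtosis map $\|x\|^2\,x\otimes x$, without the smoothing used in [10, Section 3]. It also applies to the discontinuous maps

$$\frac{x\otimes x}{\|x\|^2},\qquad\mathbf 1_{\{\|x\|\le c\}}\,x\otimes x,\qquad\mathbf 1_{\{\langle A[x],x\rangle\le c\}}\quad(A\in\mathcal L(\mathcal H_1)),$$

where the first is set to zero at the origin, and to their lagged versions. These give the spatial sign covariance, the trimmed covariance and the empirical measure of a region bounded by a quadric.

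## 6. Kernel mean embeddings and autocovariance operators

Let $k[x,y]=\psi(\|x\|^2,\|y\|^2,\langle x,y\rangle)$ be a continuous positive definite kernel on $\mathcal H_1$, with $\psi$ Borel. Let $\Phi$ be its canonical feature map and put $\mu_\Phi=\mathrm E\,\Phi[X_0]$.

Examples are the Gaussian, Laplace, Matérn and polynomial kernels, the distance kernel $\|x\|+\|y\|-\|x-y\|$, and the kernels of infinitely wide ReLU networks of any depth [5]. Polynomial kernels are treated in [10, Section 6]. For results under mixing-type assumptions, see [19, 11].

**Corollary 6.1.** *Suppose that $W_1$ satisfies* (1) *and $\tau\in\ell^2$. This holds, in particular, if $\sum_v\|\Gamma(v)\|_{\mathcal S_1}<\infty$. If $\mathrm E\,k[X_0,X_0]^{2+\varepsilon}<\infty$ for some $\varepsilon>0$, then the statistics*

$$\frac1n\sum_{j=1}^n\Phi[X_j],\qquad\frac1n\sum_{j=1}^n(\Phi[X_{j+h}]-\mu_\Phi)\otimes(\Phi[X_j]-\mu_\Phi),\quad0\le h\le L,$$

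*centered and multiplied by $\sqrt n$, converge jointly to a Gaussian law.*

*Proof.* The partial sums of the components of $Y_k$ differ by a bounded number of terms. So $\{Y_k\}$ satisfies the criterion of Theorem 1.1 for $q=1$. The map

$$(y_0,\dots,y_L)\mapsto\bigoplus\nolimits_{h=0}^L(1\oplus\Phi[y_h])\otimes(1\oplus\Phi[y_0])$$

has finite type, and it has $2+\varepsilon$ moments by Cauchy–Schwarz. The centered summands are bounded linear images of it. □

In particular, $n$ times the squared maximum mean discrepancy between the empirical and the true marginal law converges to the squared norm of a Gaussian vector.

## 7. Continuum random-feature maps

Let $(\mathcal T,\nu)$ be a probability space with $\mathcal H_2=L^2(\mathcal T,\nu)$ separable. Let $h_t\in\mathcal H_1\setminus\{0\}$ and $b_t\in\mathbb R$ be measurable in $t$. For a Borel function $\phi$, set

$$G[x](t)=\phi(\langle x,h_t\rangle+b_t)-\mathrm E\,\phi(\langle X_0,h_t\rangle+b_t),\qquad\sigma_t^2=\langle Q[h_t],h_t\rangle,\qquad\kappa_t=\|h_t\|^2/\sigma_t^2.$$

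In [10, Lemma 5.1], the $p$th Hermite coefficient carries the weight $\kappa_t^p$. The fixed weight $\kappa_t^q$ is enough, so ReLU and threshold activations are allowed.

**Corollary 7.1.** *Assume* (2), *or assume* (4) *with $q$ even. If $\int\kappa_t^q\,\mathrm E|G[X_0](t)|^2\,\nu(dt)<\infty$ and $\operatorname{rank}(G)\ge q$, then $G$ satisfies* (1).

*Proof.* Since $\kappa_t\ge1/\|Q\|_{\rm op}$, the map $G$ is square integrable. Expand $G[x](t)=\sum_{p\ge q}a_p(t)H_p(\langle x,h_t\rangle/\sigma_t)$. Let $G_j$ keep the terms with $p\le j$, and vanish where $\kappa_t>j$. Then $G_j$ is a continuous polynomial of rank at least $q$, so it satisfies (1).

By (9), the spectral measure $\mu_t$ of $\langle X_k,h_t\rangle/\sigma_t$ is a probability measure bounded by $\kappa_t\mu$. For $p\ge q$,

$$\int K_n\,d\mu_t^{*p}\le\kappa_t^q\int K_n\,d(\mu^{*q}*\mu_t^{*(p-q)})\le\kappa_t^q\|\tau\|_{\ell^q}^q.$$

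Hence $\sup_nV_n[G-G_j]\le\|\tau\|_{\ell^q}^q\int\kappa_t^q\,\mathrm E|(G-G_j)[X_0](t)|^2\,\nu(dt)\to0$, and Lemma 3.1 applies. □

## 8. Sharpness of the assumptions

In finite dimensions, two moments suffice. In infinite dimensions they do not, even for functions of three polynomials.

**Proposition 8.1.** *There exist a stationary Gaussian sequence in $\ell^2$ with $\sum_v\|\Gamma(v)\|_{\mathcal S_1}<\infty$ and a centered, even, square-integrable map $G$ of finite type such that $\|S_n[G]\|\to\infty$ in probability.*

*Proof.* Put $s_j=j8^j$ and $X_k=(4^{-j}\xi_{j,k})_{j\ge1}$. Here the sequences $\{\xi_{j,k}\}_k$ are independent, stationary and standard Gaussian, with correlations $\rho_j(v)=\exp(-v^2/(j^3s_j)^2)$. Then $\sum_v\|\Gamma(v)\|_{\mathcal S_1}\le C\sum_j16^{-j}j^3s_j<\infty$.

Let $F_c[x]=\sum_ii^{-c}x_i^6$ for $c=0,1,2$, and set

$$U_j\doteq F_2-2F_1/j+F_0/j^2=\sum\nolimits_i(1/i-1/j)^2x_i^6.$$

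Then $U_j$ does not depend on $x_j$. Also $U_j\le F_0$ and $F_0-x_j^6\le4j^4U_j$. With $K=4\,\mathrm E\,F_0[X_0]$, define $A_j=\{U_j\le K,\ F_0>4^{-6j}s_j^6\}$. Since $j^44^{6j}=s_j^4$,

$$\{U_j[X_k]\le K,\ |\xi_{j,k}|>s_j\}\subseteq\{X_k\in A_j\}\subseteq\{\xi_{j,k}^2>s_j^2-4K\}.\tag{19}$$

Writing $p_j=\mathbb P(\xi_{j,0}>s_j)$, we get $\mathbb P(X_0\in A_j)\le Cp_j$.

For $|v|\le j^3$ we have $s_j/\rho_j(v)\le s_j+2/s_j$. Gaussian regression then gives

$$\mathbb P(\xi_{j,0}>s_j,\ \xi_{j,v}>s_j)\ge\tfrac12\,\mathbb P(\xi_{j,0}>s_j+2/s_j)\ge cp_j.$$

Independently of this event, $U_j[X_0]\le K$ and $U_j[X_v]\le K$ hold together with probability at least $1/2$. By (19), $\mathbb P(X_0\in A_j,\,X_v\in A_j)\ge cp_j/2$ for $|v|\le j^3$.

Let $G_j=j^{-1}p_j^{-1/2}(\mathbf 1_{A_j}-\mathbb P(X_0\in A_j))$ and $G=(G_j)_j$. Then $\mathrm E\sum_jG_j[X_0]^2<\infty$. We set $G=0$ on the null set where this sum diverges. The map $G$ is an even Borel function of $(F_0,F_1,F_2)$, so it has finite type.

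Each $G_j$ is bounded, so $S_n[G_j]$ has a Gaussian limit by Theorem 1.1. All autocovariances of $G_j$ are nonnegative, by its Hermite expansion and $\rho_i\ge0$. The limiting variance is therefore at least $j(c/2-C^2p_j)$, which tends to infinity with $j$. Since $\|S_n[G]\|\ge|S_n[G_j]|$ for every $j$, the claim follows. □

Lipschitz continuity cannot replace Assumption C.

**Proposition 8.2.** *There exist a sequence satisfying Theorem 1.1(b) with $q=1$ and* (2) *with $q=2$, and a centered, even, $1$-Lipschitz map $G$, such that $\|S_n[G]\|\to\infty$ in probability.*

*Proof.* Let $X_k=(2^{-j}\xi_{j,k})_{j\ge1}$, with independent standard Gaussian coordinate sequences whose correlations are $(-a_j)^{|v|}$, where $a_j=1-4^{-j}$. By Minkowski's inequality, $(\sum_v\|\Gamma(v)\|_{\mathcal S_1}^2)^{1/2}\le C\sum_j4^{-j}2^j<\infty$. So $W_2$ satisfies (1).

The correlations alternate in sign and decrease in modulus, so the $j$th coordinate of $S_n[W_1]$ has variance at most $4^{-j}$. By Lemma 3.1, $W_1$ satisfies (1).

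Take $G[x]=(|x_j|-2^{-j}\sqrt{2/\pi})_j$. The coordinates of $S_n[G]$ are independent and have Gaussian limits. Keeping only the second chaos, we see that the $j$th limiting variance is at least $c\,4^{-j}\sum_va_j^{2|v|}\ge c/2$. The claim follows. □

**Remark 8.3.** The criterion (4) does not extend to $q=1$. Take two independent scalar Gaussian sequences with spectral densities $\mathbf 1_S$ and $1-\mathbf 1_S$, where $S$ is symmetric and the Fejér means of $\mathbf 1_S$ do not converge at zero. Then $\tau(v)=0$ for $v\ne0$, but $S_n[W_1]$ has no limit in law.

**Data availability.** This work uses no data.
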